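\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[noend,ruled,noline,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\uni}{\mathcal N}
\newcommand{\ind}{\mathcal I}
\newcommand{\mon}{\textsc{MSM}}
\newcommand{\nmon}{\textsc{GSM}}
\newcommand{\pmat}{\textsc{MSPM}}
\newcommand{\qs}{\textsc{QuickSwap}}
\SetArgSty{textnormal}

\title{Submodular Maximization in $n$ Queries via the Weighted Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a monotone submodular function can be maximized over a matroid to within a factor of $1/4$, deterministically and with exactly one value query per element. This theorem is due to D\"utting et al.\ and, independently, to Balkanski, DiSilvio, Kuhnle, and Peng. Our proof uses no exchange graph and does not track swaps. It applies one telescoping inequality to two submodular functions: the objective and a weighted rank function of the matroid. The same argument gives the known ratio $1/(4p)$ for $p$-matchoids. For non-monotone objectives and two queries per element, it raises the ratio of Balkanski et al.\ from about $1/11.66$ to $1/8$.
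\end{abstract}

\section{Introduction}

\paragraph{Submodular optimization.}
Submodular functions model objectives with diminishing returns, and matroids model constraints such as quotas on categories of items. Following \cite{BDKP}, we write \mon{} for the problem of maximizing a monotone submodular function over a matroid, \nmon{} for its non-monotone version, and \pmat{} for the monotone problem over a $p$-matchoid. For \mon{}, greedy has ratio $1/2$ \cite{FNW} and continuous greedy has ratio $1-1/e$ \cite{CCPV}. Both may evaluate the objective many times for each of the $n$ elements.

\paragraph{Fast algorithms for \mon{}.}
The swapping algorithm of Chakrabarti and Kale \cite{CK} has ratio $1/4$ and uses at most $2n$ queries. D\"utting et al.\ \cite{DFLNZ}, and later independently Balkanski et al.\ \cite{BDKP}, measure each new element against the set of all elements accepted so far, including those already swapped out. The resulting algorithm, called \qs{} in \cite{BDKP}, keeps the ratio and needs only $n$ queries.

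The difficulty in the analysis lies with the rejected elements of an optimal solution. The element that caused a rejection may later be evicted, and so may its replacement. The proof in \cite{BDKP} follows these chains in order to charge the rejected elements to distinct members of the output.

\begin{center}
\emph{Can the rejected elements be paid for without following the swaps?}
\end{center}

\paragraph{Our results.}
We show that they can, and obtain a short proof of the main theorem of \cite{BDKP}.

\begin{theorem*}[\cite{DFLNZ,BDKP}]
Exactly $n$ value queries suffice for a deterministic algorithm to achieve ratio $1/4$ for \mon{}.
\end{theorem*}

The observation behind the proof is that the net gain from the best swap is a marginal value of the weighted rank function, which is submodular. An element whose gain was small on arrival therefore still has a small gain at the end, whatever happened in between. The proof is contained in Sections~\ref{sec:overview}--\ref{sec:scan}, and Section~\ref{sec:qs} checks that it covers \qs{} itself. Small changes to the algorithm yield the other two theorems of \cite{BDKP}, the first with a better constant than the $1/(6+4\sqrt2)$ obtained there.

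\begin{theorem*}
Deterministic algorithms achieve ratio $1/8$ for \nmon{} with $2n$ queries, and ratio $1/(4p)$ for \pmat{} with $n$ queries.
\end{theorem*}

\subsection{Related work}

\paragraph{Relationship to D\"utting et al.\ \cite{DFLNZ} and Balkanski et al.\ \cite{BDKP}.}
The choice of weights, which is what saves the second query, comes from these papers. We also keep the outline of \cite{BDKP}, which bounds the accepted and the rejected weight separately. To bound the rejected weight, \cite{BDKP} builds a directed graph from the circuits met during the run and verifies five properties of it. An injection into the output is then obtained from Lemma~13 of Feldman, Karbasi, and Kazemi \cite{FKK}. Related exchange lemmas appear in \cite{Ash,CGQ}. We replace the graph, its properties, and the injection lemma by inequality~\eqref{eq:rejected} below.

\paragraph{Relationship to the buyback problem.}
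For fixed weights, swapping when the newcomer is heavier by a constant factor is the buyback algorithm of Babaioff, Hartline, and Kleinberg \cite{BHK} and Constantin et al.\ \cite{CFMP}. Our two weight bounds are in substance known from that setting. A direct way to analyze such algorithms is to follow chains of cancellations and to invoke the optimality of the online exchange algorithm for modified weights; see, for example, \cite[Section~3]{AK}. Our proof needs neither step. It does not refer to any feasible solution before the pass has ended.

\paragraph{Weighted rank functions.}
The submodularity of the weighted rank is classical (see \cite[Section~44.1a]{Sch}), and we include its short standard proof. Kleinberg and Weinberg \cite{KW} use a closely related submodularity property to bound a sum of acceptance thresholds in matroid prophet inequalities. Aggarwal \cite[Section~4.2]{Agg} charges rejected elements to rank losses, integrated over weight levels, in random-order streams. Our contribution is to state the $n$-query algorithm in terms of the weighted rank, so that its guarantee follows from submodularity alone.

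\subsection{Preliminaries}

Let $\uni$ be a ground set of $n\ge1$ elements, in an arbitrary fixed order. For $X\subseteq\uni$, let $X_{<e}$ be the set of elements of $X$ that precede $e$. For a set function $h$, write $h(e\mid X)=h(X+e)-h(X)$. The function is \emph{submodular} if $h(e\mid X)\ge h(e\mid Y)$ whenever $X\subseteq Y$ and $e\notin Y$, or equivalently if $h(X)+h(Y)\ge h(X\cup Y)+h(X\cap Y)$ for all $X,Y$.

The input consists of a value oracle for a submodular $f:2^\uni\to\mathbb R_{\ge0}$ and an independence oracle for a matroid $(\uni,\ind)$. Only value queries are counted. Throughout, $O$ is a feasible set that maximizes $f$.

When $f$ is monotone we take $f(\emptyset)=0$, which costs no query and no generality. Indeed, resetting $f(\emptyset)$ to $0$ only raises the marginals at $\emptyset$, so it preserves monotonicity and submodularity. It also preserves the optimal value, except in the trivial case where $\emptyset$ is the only feasible set.

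The \emph{rank} $r(X)$ is the common size of the maximal independent subsets of $X$. Recall why it is submodular: if we extend a maximal independent subset of $X\cap Y$ to a maximal independent subset $I$ of $X\cup Y$, then $r(X)+r(Y)\ge|I\cap X|+|I\cap Y|=r(X\cup Y)+r(X\cap Y)$. For weights $w:\uni\to\mathbb R_{\ge0}$, put $w(X)=\sum_{e\in X}w(e)$ and define the \emph{weighted rank}
\[
W(X)=\max\{w(I): I\subseteq X,\ I\in\ind\}.
\]

\section{A short analysis for \mon{} with exactly $n$ queries}\label{sec:mon}

\paragraph{Description of the algorithm.}
Algorithm~\ref{alg:main} grows a single set $A$, which need not be independent. The weight of an element is its marginal value on arrival. The element is accepted if it raises the weighted rank of $A$ by at least half its weight. In case of equality, the analysis allows either decision.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
$A\gets\emptyset$\;
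\For{$e\in\uni$, in order}{
  $w(e)\gets f(e\mid A)$\;
  \lIf{$W(e\mid A)\ge w(e)/2$}{$A\gets A+e$}
}
\Return an independent set $A'\subseteq A$ with $w(A')=W(A)$\;
\caption{One pass with a weighted rank test}
\label{alg:main}
\end{algorithm}
\medskip

The weights are nonnegative by monotonicity, and they never change once assigned. Since $W(X)$ depends only on the weights in $X$, every test is well defined and evaluates the same function $W$, namely the weighted rank for the final weights. The matroid greedy algorithm computes $W$ and $A'$ in polynomial time, without calling $f$.

\subsection{Overview of analysis}\label{sec:overview}

We use two standard facts, whose proofs follow that of the theorem.

\begin{lemma}\label{lem:rank}
The weighted rank $W$ is submodular.
\end{lemma}

\begin{lemma}\label{lem:scan}
If $h$ is submodular with $h(\emptyset)=0$, and $S\subseteq A\subseteq T\subseteq\uni$, then
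\[
h(S)\ge\sum_{e\in S}h(e\mid A_{<e}),\qquad
h(A)=\sum_{e\in A}h(e\mid A_{<e}),\qquad
h(T)\le\sum_{e\in T}h(e\mid A_{<e}).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
On every instance of \mon{}, Algorithm~\ref{alg:main} makes exactly $n$ queries and returns an independent set $A'$ with $f(A')\ge f(O)/4$.
\end{theorem}

\begin{proof}
The algorithm stores the current value $f(A)$, so its only query for $e$ is $f(A+e)$.

Now let $A$ be the final set, so that $A_{<e}$ is the set held when $e$ arrived, and let $R=O\setminus A$. We first apply Lemma~\ref{lem:scan} to $W$. The elements of $A$ were accepted, so
\begin{equation}\label{eq:accepted}
W(A)=\sum_{e\in A}W(e\mid A_{<e})\ge \tfrac12 w(A).
\end{equation}
The set $R$ is independent and its elements were rejected, so
\begin{equation}\label{eq:rejected}
w(R)\le W(A\cup R)\le W(A)+\sum_{e\in R}W(e\mid A_{<e})\le W(A)+\tfrac12 w(R).
\end{equation}
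Thus $w(A)$ and $w(R)$ are each at most $2W(A)=2w(A')$. Since $w(e)=f(e\mid A_{<e})$, monotonicity and Lemma~\ref{lem:scan}, applied to $f$ and $A'\subseteq A\subseteq A\cup R$, give
\[
f(O)\le f(A\cup R)\le w(A)+w(R)\le 4w(A')\le 4f(A').\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}

Let $H_t=\{e:w(e)>t\}$. Every independent $I\subseteq X$ satisfies
\[
w(I)=\int_0^\infty|I\cap H_t|\,dt\le\int_0^\infty r(X\cap H_t)\,dt.
\]
If $I$ is chosen greedily from $X$ in order of decreasing weight, then $I\cap H_t$ is a maximal independent subset of $X\cap H_t$ for every $t$, and equality holds. So $W(X)$ equals the last integral, whose integrand is submodular in $X$ for each $t$. \qed

\subsection{Proof of Lemma~\ref{lem:scan}}\label{sec:scan}

Telescoping gives $h(X)=\sum_{e\in X}h(e\mid X_{<e})$ for every $X$. Take $X=S,A,T$, and apply submodularity to the inclusions $S_{<e}\subseteq A_{<e}\subseteq T_{<e}$. \qed

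\subsection{Recovering \qs{}}\label{sec:qs}

The proof of Theorem~\ref{thm:main} is complete. We now check that it also applies to the original algorithm, with its parameter set to $\beta=1$. As in \cite{BDKP}, assume that every singleton is independent.

\qs{} uses the same weights $w(e)=f(e\mid A)$ and maintains an independent set $S\subseteq A$, which it returns at the end. If $S+e$ is independent, it adds $e$ to both sets. Otherwise it finds a lightest $a\in S$ for which $S-a+e$ is independent. If $w(e)\ge2w(a)$, it adds $e$ to $A$ and replaces $S$ by $S-a+e$; if not, it rejects $e$.

\begin{proposition}
Every run of \qs{} is a run of Algorithm~\ref{alg:main} for some way of breaking ties.
\end{proposition}

\begin{proof}
We show by induction that each decision is permitted by Algorithm~\ref{alg:main} and that $w(S)=W(A)$. Suppose this equality holds when $e$ arrives. By Lemma~\ref{lem:rank},
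\[
0\le W(A+e)-W(S+e)\le W(A)-W(S)=0,
\]
so $W(e\mid A)=W(e\mid S)$. If $S+e$ is independent, this marginal is $w(e)$. Otherwise the maximal independent subsets of $S+e$ all have size $|S|$, so the marginal is $\max\{0,w(e)-w(a)\}$. Hence, when \qs{} accepts, $W(e\mid A)$ is at least $w(e)/2$ and equals the increase in $w(S)$. When it rejects, $W(e\mid A)\le w(e)/2$.
\end{proof}

\section{A $1/8$-approximation for \nmon{} with $2n$ queries}

\paragraph{Description of the algorithm.}
As in \cite{HCCW,BDKP}, we grow two disjoint sets $A$ and $B$. Each $X\in\{A,B\}$ has its own weights $w_X$ on $\uni$ and its own weighted rank $W_X$. When $e$ arrives, we compute its weight and its \emph{surplus} for both sets:
\[
w_X(e)=\max\{f(e\mid X_{<e}),0\},\qquad s_X(e)=2W_X(e\mid X_{<e})-w_X(e).
\]
If neither surplus is positive, $e$ is rejected. Otherwise it joins the set with the larger surplus, with ties broken in favor of $A$. (The algorithm of \cite{BDKP} compares marginal values instead.) At the end we choose the $X$ with the larger $W_X(X)$ and return an independent $X'\subseteq X$ with $w_X(X')=W_X(X)$.

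\begin{theorem}
On every instance of \nmon{}, this algorithm makes at most $2n$ queries and $f(X')\ge f(O)/8$.
\end{theorem}

\begin{proof}
We spend one query on $f(\emptyset)$, one on the first element, and at most two on each later element.

Let $\sigma_A=\sum_{e\in A}s_A(e)=2W_A(A)-w_A(A)$, define $\sigma_B$ likewise, and let $R=O\setminus A$. An element $e\in R$ either joined $B$, in which case $s_A(e)\le s_B(e)$, or was rejected, in which case $s_A(e)\le0$. Since $s_B$ is positive on $B$, we get $\sum_{e\in R}s_A(e)\le\sigma_B$. As in \eqref{eq:rejected},
\[
w_A(R)\le W_A(A)+\sum_{e\in R}W_A(e\mid A_{<e})\le W_A(A)+\tfrac12\bigl(w_A(R)+\sigma_B\bigr).
\]
So $w_A(R)\le2W_A(A)+\sigma_B$, and Lemma~\ref{lem:scan} for $f-f(\emptyset)$ gives
\[
f(O\cup A)-f(\emptyset)\le w_A(A)+w_A(R)\le4W_A(A)-\sigma_A+\sigma_B.
\]
When we add the symmetric inequality for $B$, the surpluses cancel. Since $A\cap B=\emptyset$ and $f$ is nonnegative and submodular,
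\[
f(O)\le f(O\cup A)+f(O\cup B)\le2f(\emptyset)+8w_X(X').
\]
Finally, an element of weight zero has surplus zero, so $w_X(e)=f(e\mid X_{<e})$ for all $e\in X$. Lemma~\ref{lem:scan} then gives $f(\emptyset)+w_X(X')\le f(X')$, and hence $f(O)\le8f(X')$.
\end{proof}

\section{A $1/(4p)$-approximation for \pmat{} with $n$ queries}

A \emph{$p$-matchoid} consists of matroids $(\uni_\ell,\ind_\ell)$, each with an independence oracle, such that every element lies in at most $p$ of the sets $\uni_\ell\subseteq\uni$. A set $X$ is feasible if $X\cap\uni_\ell\in\ind_\ell$ for all $\ell$.

\paragraph{Description of the algorithm.}
We treat the matroids separately during the pass and restore feasibility at the end, as in local-ratio algorithms for matroid intersection \cite{GJS}. Let $W_\ell$ be the weighted rank of the $\ell$th matroid, and define
\[
L_\ell(X)=w(X\cap\uni_\ell)-W_\ell(X\cap\uni_\ell),\qquad V(X)=w(X)-\sum_\ell L_\ell(X).
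\]
Thus $L_\ell(X)$ is the least weight that must be deleted from $X$ to satisfy the $\ell$th constraint. Run the loop of Algorithm~\ref{alg:main} with $V$ in place of $W$. For each $\ell$, find a set $D_\ell\subseteq A$ of weight $L_\ell(A)$ with $(A\setminus D_\ell)\cap\uni_\ell\in\ind_\ell$, and return $A'=A\setminus\bigcup_\ell D_\ell$. This set is feasible, and $w(A')\ge V(A)$.

\begin{theorem}
On every instance of \pmat{}, this algorithm makes exactly $n$ queries and $f(A')\ge f(O)/(4p)$.
\end{theorem}

\begin{proof}
The queries are counted as before. Let $R=O\setminus A$. Deleting $A\cap\uni_\ell$ from $A\cup R$ satisfies the $\ell$th constraint, so $\sum_\ell L_\ell(A\cup R)\le p\,w(A)$. By Lemma~\ref{lem:rank}, $V$ is a modular function plus a sum of submodular functions, and $V(\emptyset)=0$. So Lemma~\ref{lem:scan} applies to $V$, and \eqref{eq:accepted} and \eqref{eq:rejected} become
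\[
V(A)\ge\tfrac12w(A),\qquad w(R)-(p-1)w(A)\le V(A\cup R)\le V(A)+\tfrac12w(R).
\]
Applying Lemma~\ref{lem:scan} to $f$ as before, we conclude that
\[
f(O)\le w(A)+w(R)\le(2p-1)w(A)+2V(A)\le4p\,V(A)\le4p\,w(A')\le4p\,f(A').\qedhere
\]
\end{proof}

\section{Conclusion}

Once the swapping test is written as a condition on a marginal of the weighted rank, the ratio $1/4$ follows by summing that condition over the accepted elements and over the rejected optimal elements. The examples in \cite{BDKP} show that this ratio is tight for \qs{}, so Theorem~\ref{thm:main} loses nothing. The argument does not decide whether a different deterministic algorithm can do better with $n$ queries, or whether $1/4$ is attainable with $n$ queries made only to independent sets.

\end{document}
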